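\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rel}{\mathrm{r}}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Binary Inputs for Model Discrimination\\ via Pointwise Spectral Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for $T\ge3$, the spectrum of every real signal of length $T$ and energy at most $T$ is dominated at every frequency by an absolute constant times the spectrum of a $\pm1$ signal of the same length. The signs can be found in randomized polynomial time. This extends the lower bound in the flat Littlewood polynomial theorem to arbitrary spectra. For stable single-input single-output linear models that start at rest and whose responses are recorded in full, it follows that one binary input comes within an absolute constant factor of the semidefinite relaxation for worst-case model discrimination, whatever the number and order of the models. If the record ends with the input, a bounded input does so up to terms that measure unsettled transients. An example shows that these terms cannot all be omitted. The constants are explicit in principle but far from practical.
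\end{abstract}

\section{INTRODUCTION}

A probing signal for fault isolation has to separate every pair of candidate models in a single experiment. It also has to pass through an actuator, which saturates and sometimes has only two positions. Convex design methods say how the input energy should be distributed over frequency, but they do not supply a signal that such an actuator can produce. This paper asks how much must be lost in passing from the ideal spectrum to one binary signal of the prescribed length.

Optimal input spectra can be computed by semidefinite programming \cite{JH}. Signals of small amplitude are known for flat lowpass and bandpass line spectra \cite{Boyd}, and a prescribed autocovariance can be approached as the length tends to infinity \cite{MRG}. At a fixed length, the rounding of Nesterov \cite{Nes} retains a fraction $2/\pi$ of the relaxed information matrix in expectation \cite[Theorem 3]{Man}. An expectation bound controls an average over pairs of models, but not the worst pair.

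Cheong and Manchester \cite{CM} applied semidefinite relaxation (SDR) to the worst-pair problem. For $N$ models and $M=N(N-1)/2$ pairs, their guarantee loses a factor of order $M^2$, that is $N^4$, in energy. This order is sharp for general real quadratic forms \cite{Luo}. The nonconvexity remains an obstacle in recent work on finite model sets \cite{Noom}, \cite{CJI}.

A candidate model may resonate at any frequency. To serve all model sets, a signal therefore needs a spectral lower bound on the whole unit circle. Already for a flat spectrum, the existence of such binary signals was the open part of a 1966 conjecture of Littlewood. Balister, Bollob\'as, Morris, Sahasrabudhe and Tiba settled it in \cite{BBMST}, and a recent preprint \cite{OAI} obtains the asymptotically optimal constant in that flat case. For uneven targets, the theorem of de Leeuw, Kahane and Katznelson \cite{LKK}, generalized by Nazarov \cite{Naz}, gives a bounded function whose Fourier coefficients dominate a given square-summable sequence. It says nothing between the grid frequencies, and it does not produce a binary sequence. Exact matching is too much to ask, since binary signals cannot approach an ideal bandpass spectrum \cite{Du}.

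Sections \ref{sec:model} and \ref{sec:sdr} recall the design problem and its relaxation. Section \ref{sec:main} contains the main result: up to an absolute constant, binary signals of length $T\ge3$ meet every spectral lower bound that a real signal of the same length and energy can meet. Section \ref{sec:quality} deduces SDR guarantees that are independent of $N$. They hold for complete records of stable models at rest and, under conditions on transients or on order and poles, for the truncated records of \cite{CM}. Section \ref{sec:ex} gives two examples. Proofs are collected in the APPENDIX.

Throughout, $|\cdot|$ is the Euclidean or $\ell^2$ norm, $|\cdot|_\infty$ is the maximum norm, $\|\cdot\|$ is the spectral norm, $*$ is convolution, and $E$ is expectation. For a real signal $x$ we write $\hat x(\omega)=\sum_t x(t)e^{\ii\omega t}$. Since $|\hat x|$ is even, it suffices to consider $\omega\in[0,\pi]$. ``Randomized polynomial time'' means an expected polynomial number of real arithmetic operations, elementary function evaluations and random draws.

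\section{MODEL DISCRIMINATION}\label{sec:model}

We use the setting of \cite{CM}. There are $N$ causal, linear time-invariant, single-input single-output models
\[
y=\mathcal G_lu+\mathcal H_ls+\Xi_lx_l,\qquad l=1,\dots,N.
\]
Here $s$ is white Gaussian noise and $\mathcal H_l$ is monic. The initial state is $x_l=\bar x_l+Q_lv_l$, where $v_l$ is white Gaussian with the variance of $s$. A model is \emph{at rest} if $x_l=0$. Index the pairs $l_1<l_2$ by $m=1,\dots,M$, and let $g_m$ be the impulse response of $\mathcal H_{l_2}^{-1}(\mathcal G_{l_1}-\mathcal G_{l_2})$. The input $u\in\mathbb R^T$ acts at times $0,\dots,T-1$. We consider two ways of recording the output.

In a \emph{complete record}, the models are at rest and the output is observed for all $t\ge0$. We assume stability in the weak sense that each $g_m$ is square summable. The separation of pair $m$ is
\begin{equation}\label{eq:full}
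D_m(u)=|g_m*u|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat g_m|^2|\hat u|^2\,d\omega .
\end{equation}

In a \emph{truncated record}, which is the case studied in \cite{CM}, the output is observed for $t<T$ only. Let $G_l,H_l,\Psi_l$ be the matrices of $\mathcal G_l,\mathcal H_l,\Xi_l$ on this window, and put
\begin{gather*}
\Gamma_m=H_{l_2}^{-1}(G_{l_1}-G_{l_2}),\qquad B_m=H_{l_2}^{-1}\Psi_{l_2}Q_{l_2},\\
\zeta_m=H_{l_2}^{-1}(\Psi_{l_1}\bar x_{l_1}-\Psi_{l_2}\bar x_{l_2}).
\end{gather*}
Thus $\Gamma_m$ is the lower triangular Toeplitz matrix of $g_m$. The separation in \cite{CM} is the least energy of noise and initial perturbation with which model $l_2$ reproduces the mean output of model $l_1$. It equals
\begin{equation}\label{eq:trunc}
D_m(u)=|\Gamma_mu+\zeta_m|_{B_m}^2,
\end{equation}
where $|y|_B^2=\min_v(|v|^2+|y-Bv|^2)=y^\top(I+BB^\top)^{-1}y$.

In both cases the design objective is
\[
V(u)=\min_m D_m(u)/\gamma_m^2 ,
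\]
with given thresholds $\gamma_m>0$. In \cite{CM} these come from a chi-squared test. Our guarantees hold pair by pair, so they apply to any thresholds and also to weighted averages.

\section{THE SEMIDEFINITE RELAXATION}\label{sec:sdr}

We normalize the amplitude limit to $1$. There are three nested constraints: the binary constraint $u\in\{\pm1\}^T$, the amplitude constraint $|u|_\infty\le1$, and the energy constraint $|u|^2\le T$.

The SDR of \cite{CM} replaces $u$ by a random vector $X$. Its variables are the moments $U=E[XX^\top]$ and $E[X]$. The relaxed separations $D_m^\rel=E[D_m(X)]$ are affine in these moments, and the objective is $V^\rel=\min_mD_m^\rel/\gamma_m^2$. The three constraints become $U_{tt}=1$, $U_{tt}\le1$ and $\tr U\le T$, respectively.

We call $X$ a \emph{relaxed design} if it satisfies the weakest of these, $\tr U\le T$. Its spectrum is
\[
\Phi(\omega)=E|\hat X(\omega)|^2=\sum_{s,t}U_{st}\cos\big((s-t)\omega\big).
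\]
Suppose that a signal $u$ satisfies $|g*u|^2\ge c\,E|g*X|^2$ for every $g\in\ell^2$. Letting $|\hat g|^2$ concentrate at $\pm\omega$ gives $|\hat u(\omega)|^2\ge c\,\Phi(\omega)$ for every $\omega$. The converse is clear from \eqref{eq:full}. Pointwise domination is thus exactly what is needed to round a relaxed design for all model sets at once.

\section{BINARY SIGNALS ABOVE A GIVEN SPECTRUM}\label{sec:main}

Divide $[0,\pi]$ into the bands $\Omega_k=[(k-1)\pi/T,k\pi/T]$, $k=1,\dots,T$. By Lemma \ref{lem:sieve} in the APPENDIX, every $x\in\mathbb R^T$ with $|x|^2\le T$ satisfies
\begin{equation}\label{eq:nec}
\sum_{k=1}^T\max_{\Omega_k}|\hat x|^2\le6\pi T^2 .
\end{equation}
Up to a constant, binary signals face no other obstruction to a spectral lower bound.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\in(0,1]$ with the following property. Let $T\ge3$, and let $w_1,\dots,w_T\ge0$ satisfy $\sum_kw_k^2\le T^2$. Then there is $u\in\{\pm1\}^T$ such that
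\[
|\hat u(\omega)|\ge c\,(w_k+\sqrt T)\quad\text{for all $k$ and all }\omega\in\Omega_k .
\]
Such a $u$ can be found in randomized polynomial time.
\end{theorem}

No regularity of the $w_k$ is required, and neighbouring targets may differ by a factor of order $\sqrt T$. The case $w=0$ is the lower bound of \cite{BBMST}. We assert no upper bound on $|\hat u|$.

The construction uses two types of trigonometric sums with a degree bound $n\ge1$. A \emph{cosine sum} is $F_v(\omega)=\sum_{k\in\Lambda}v_k\cos k\omega$, where $\Lambda$ is the set of even integers in $[0,n]$. A \emph{sine sum} is $F_v(\omega)=\sum_{k\in\Lambda}v_k\sin k\omega$, where $\Lambda$ is the set of odd integers in $[0,n]$. A sum is \emph{binary} if all $v_k=\pm1$. The next lemma plants peaks of arbitrary heights in a binary sum and limits its growth away from each peak.

\begin{lem}\label{lem:steer}
There are absolute constants $R,A\ge1$, and for each $L\ge1$ a constant $\kappa(L)>0$, such that the following holds for either type and every $n\ge1$. Let $I_1,\dots,I_r\subset[0,\pi/2]$ be closed intervals of length at most $L/n$ and mutual distance at least $2R/n$. For the sine type, assume also that they lie in $[R/n,\pi/2]$. Let $b\in\mathbb R^r$ satisfy $b_j\ge\sqrt n$ and $|b|\le\kappa(L)n$. Then there are a binary sum $F$ of that type and numbers $\mu_j\ge b_j$ such that, for all $j$, $\theta\in I_j$ and $\omega\in\mathbb R$,
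\begin{equation}\label{eq:steer}
|F(\theta)|\ge\mu_j,\qquad |F(\omega)|\le A\mu_j(1+n|\omega-\theta|).
\end{equation}
They can be found in randomized polynomial time.
\end{lem}

A real sum has to vanish between peaks of opposite sign. However, the two bounds in \eqref{eq:steer} confine its very small values to a few short intervals near each peak. A second use of the lemma fills these gaps in quadrature. The parameters of the following procedure are fixed in the APPENDIX.

\begin{alg}\label{alg:main}
Divide $[0,\pi/2]$ into equal cells, and each cell into equal bins of length comparable to $1/T$.

Step 1: Use Lemma \ref{lem:steer} to construct a binary cosine sum $F$, whose degree is a small fraction of $T$, with a peak on the first bin of every cell.

Step 2: Mark the bins in which $|F|$ falls below a small fraction of the peak of their cell.

Step 3: Use Lemma \ref{lem:steer} to construct a binary sine sum that is large on all marked bins.

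Step 4: Give the unused indices signs whose contribution is $O(\sqrt T)$ at every frequency. Place the cosine coefficients symmetrically, and all others antisymmetrically, about the middle of the window.
\end{alg}

\begin{rem}
The split into a low-degree cosine sum and a correcting sine sum is due to \cite{BBMST}. So are the uses of parity, discrepancy rounding and interpolation in this context. The cosine sum there is built from Rudin--Shapiro polynomials, which ties it to a flat target. The proof of Lemma \ref{lem:steer} adapts the scheme of \cite{LKK}, in which one randomizes, clips and repairs the damage. What is new is the control of whole intervals together with the growth bound in \eqref{eq:steer}, which lets planted peaks replace the Rudin--Shapiro polynomials.
\end{rem}

\section{QUALITY OF THE RESULTING INPUTS}\label{sec:quality}

\subsection{Complete records}

\begin{theorem}\label{thm:full}
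Let $T\ge3$ and $c_1=c^2/19$. From any relaxed design one can compute, in randomized polynomial time, $u\in\{\pm1\}^T$ with
\begin{equation}\label{eq:dom}
|\hat u(\omega)|^2\ge c_1\big(\Phi(\omega)+T\big)\quad\text{for all }\omega .
\end{equation}
Hence, for complete records of any set of stable models at rest, $D_m(u)\ge c_1D_m^\rel$ for all $m$, and $V(u)\ge c_1V^\rel$.
\end{theorem}

For complete records, the optimal values under the binary, amplitude and energy constraints, and those of their relaxations, therefore all lie within the factor $c_1$ of each other. This factor does not depend on $N$, on $T$, or on the orders and time constants of the models. The least costly problem of \cite{CM} follows by scaling: if the SDR reaches $V^\rel\ge1$ with energy $T\bar u^2$, then a binary input of amplitude $\bar u/\sqrt{c_1}$ reaches $V\ge1$.

When the noise model is known, the comparison extends from separations to exact error probabilities, in the sense of Blackwell \cite{Bla}.

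\begin{cor}\label{cor:sim}
Let $T\ge3$ and $x\in\mathbb R^T$ with $|x|^2\le T$. There is $u\in\{\pm c_1^{-1/2}\}^T$ with the following property. Consider complete records of $y=\mathcal Gu+\mathcal Hs$, where $\mathcal H$ and the noise variance are known and $\mathcal H^{-1}\mathcal G$ has a square-summable impulse response. A random transformation that does not depend on $\mathcal G$ turns the record for input $u$ into one with exactly the law of the record for input $x$.
\end{cor}

Thus every test or estimator based on $x$ can be reproduced with the binary input $u$.

\subsection{Truncated records}

Let $\tau=\lfloor T/3\rfloor$. A superscript $\circ$ on $g_m$, $\zeta_m$ or $B_m$ means that the samples or rows with $t\ge\tau$ are set to zero. What remains of the transients at time $\tau$ is measured by
\begin{gather*}
\rho_m=\|B_m-B_m^\circ\|,\\
\delta_m=\sqrt T\sum_{\tau\le t<T}|g_m(t)|+|\zeta_m-\zeta_m^\circ| .
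\end{gather*}

\begin{theorem}\label{thm:trunc}
Consider truncated records with $T\ge9$, and any relaxed design.

(i) There is $u\in\{-1,0,1\}^T$ such that, for all $m$,
\[
\sqrt{D_m(u)}\ge\frac{c}{26(1+\rho_m)^2}\sqrt{D_m^\rel}-2\delta_m .
\]

(ii) Let $1\le d\le\tau$. Suppose that the models are at rest, and that each $g_m$ has a realization of order at most $d$ with all poles in the closed unit disc. Then there is $u$ with $|u|_\infty\le1$ such that, for all $m$,
\[
D_m(u)\ge10^{-3}c^2\,2^{-24d(d+1)}D_m^\rel .
\]
Both inputs can be found in randomized polynomial time.
\end{theorem}

Part (i) allows the random initial conditions of \cite{CM}. The numbers $\rho_m$ and $\delta_m$ vanish if the whitened impulse and free responses end before time $\tau$. For a fixed set of exponentially stable models with exponentially stable $\mathcal H_l^{-1}$, they decay exponentially in $T$. Part (ii) needs no settling, and covers integrators and undamped oscillators.

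\section{TWO EXAMPLES}\label{sec:ex}

Suppose that the likely faults create sharp resonances in $k$ known bands, while other faults may resonate anywhere. Take $w=T/\sqrt k$ on these bands and $w=0$ elsewhere. Theorem \ref{thm:main} gives a binary input with $|\hat u|^2\ge c^2T^2/k$ throughout the $k$ bands and $|\hat u|^2\ge c^2T$ everywhere. Both orders are optimal, by \eqref{eq:nec}. A flat signal loses a factor of order $T/k$ on the likely faults. Independent random signs do not even protect against the other faults, since $\min_\omega|\hat u|^2\le T^{-1+o(1)}$ with probability tending to one \cite{Kon}.

The second example shows that neither the term $\delta_m$ in Theorem \ref{thm:trunc}(i) nor the dependence on $d$ in Theorem \ref{thm:trunc}(ii) can be omitted.

\begin{prop}\label{prop:gap}
For each $T\ge3$ there is a finite set of finite impulse response models at rest, with $\mathcal H_l=1$ and $\gamma_m=1$, for which truncated records give $V^\rel\ge1$ at $U=I$, but $V(u)<2/T$ whenever $|u|_\infty\le1$.
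\end{prop}

\section{CONCLUSION}

At every length $T\ge3$, any signal is dominated at all frequencies, up to an absolute constant, by a binary signal of the same length and energy. For complete records of stable models at rest, the SDR for model discrimination can therefore be rounded with a loss that is independent of the model set. For truncated records the loss is controlled by the transients or, for models at rest with poles in the closed unit disc, by their order.

The constant $c$ given by the proof is extremely small. The results determine how the loss scales, but Algorithm \ref{alg:main} is not yet a practical design method. A realistic constant would be valuable. Output constraints are not treated here, since they require upper bounds on the spectrum as well.

\section*{APPENDIX}

\subsection{Two standard estimates}

We use Bernstein's inequality \cite[Ch.~11]{Boas}: an entire function $f$ of exponential type at most $a$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|f'|\le a\sup_{\mathbb R}|f|$. This covers trigonometric polynomials of degree at most $a$.

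The first estimate is Gallagher's argument for the large sieve \cite{Gal}.

\begin{lem}\label{lem:sieve}
Let $f$ be a trigonometric polynomial of degree at most $n$. For an interval $\Delta$ of length at least $1/n$, put
\[
[f]_\Delta^2=2n\int_\Delta|f|^2+\frac1n\int_\Delta|f'|^2 .
\]
Then $\max_\Delta|f|\le[f]_\Delta$. For such intervals $\Delta_j\subset[0,\pi]$ with disjoint interiors, $\sum_j[f]_{\Delta_j}^2\le3n\int_{-\pi}^\pi|f|^2$.
\end{lem}
\begin{proof}
For $\omega,\theta\in\Delta$ we have $|f(\omega)|^2\le|f(\theta)|^2+2\int_\Delta|ff'|$. Average over $\theta$ and use $2|ff'|\le n|f|^2+|f'|^2/n$. For the sum, Parseval's identity gives $\int_{-\pi}^\pi|f'|^2\le n^2\int_{-\pi}^\pi|f|^2$.
\end{proof}

The number $[f]_\Delta$ has a closed form in the coefficients of $f$. The second estimate is a form of Spencer's theorem \cite{Spe}.

\begin{lem}\label{lem:round}
There is an absolute $C_0\ge1$ such that, for $n\ge1$, $\Lambda\subset\{0,\dots,n\}$ and $v\in[-1,1]^\Lambda$, one can find in randomized polynomial time $\sigma\in\{\pm1\}^\Lambda$ with
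\[
\Big|\sum_{k\in\Lambda}(\sigma_k-v_k)\cos k\omega\Big|\le C_0\sqrt n\quad\text{for all }\omega.
\]
The same holds with sines in place of cosines.
\end{lem}
\begin{proof}
Lovett and Meka \cite[Theorem 4]{LM} prove the following. Let $y_0\in[-1,1]^s$, $a_j\in\mathbb R^s$ and $\lambda_j\ge0$, with $\sum_je^{-\lambda_j^2/16}\le s/16$, and let $\delta>0$ be small. In randomized time polynomial in the dimensions and $1/\delta$, one can find $y\in[-1,1]^s$ such that $|a_j^\top(y-y_0)|\le\lambda_j|a_j|$ for all $j$, and at least half of the coordinates satisfy $|y_i|\ge1-\delta$.

Take $\delta=1/(20n)$, and let the $a_j$ evaluate the sum at $7n$ equally spaced frequencies. Starting from $v$, apply the result repeatedly to the $s$ coordinates not yet within $\delta$ of $\pm1$, with $\lambda_j=4\sqrt{\ln(112n/s)}$. In round $i\ge0$ we have $s\le2^{1-i}n$, and the error is at most $4\sqrt{s\ln(112n/s)}$. These errors sum to $O(\sqrt n)$. Finally replacing each coordinate by its sign costs at most $1$. Every frequency is within $1/(2n)$ of the grid, so by Bernstein's inequality the largest error is at most twice the largest error on the grid.
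\end{proof}

\subsection{Proof of Lemma \ref{lem:steer}}

\emph{1) Symmetry and cells.} Let $\bar\omega\in[0,\pi/2]$ be the distance from $\omega$ to $\pi\mathbb Z$. The map $\omega\mapsto\bar\omega$ is $1$-Lipschitz. Extend a function $f$ on $[0,\pi/2]$ to $\mathbb R$ by $\tilde f(\omega)=f(\bar\omega)$ for the cosine type, and by $\tilde f(\omega)=\mathrm{sgn}(\sin\omega)f(\bar\omega)$ for the sine type. The Fourier series of $\tilde f$ then contains only even cosines or only odd sines, respectively. Every sum of either type satisfies $|F_v(\omega)|=|F_v(\bar\omega)|$. Note also that $\Lambda$ has at most $n$ elements.

Let $\mathcal K$ be the Jackson kernel, proportional to $(\sin(qt/2)/\sin(t/2))^4$ with $q=\lfloor n/2\rfloor+1$. It is even and nonnegative, has degree at most $n$, and satisfies
\[
\int_{-\pi}^\pi\mathcal K(t)\,dt=1,\qquad\int_{-\pi}^\pi n^2t^2\mathcal K(t)\,dt\le C_J
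\]
for an absolute $C_J\ge1$. Set
\begin{gather*}
R=48C_J,\qquad A=4(7+3\sqrt{C_J}),\qquad\ell=2(L+2R),\\
\lambda=2560\,\ell,\qquad\kappa(L)=1/(64C_0\lambda\ell).
\end{gather*}

Number the $I_j$ from left to right. Cut $[0,\pi/2]$ at the midpoints of the gaps between them, obtaining closed cells $\Delta_j\supset I_j$ of length at least $1/n$. Let $J_j$ be the set of points of $[0,\pi/2]$ at distance less than $R/n$ from $I_j$. These sets are disjoint, and $J_j\subset\Delta_j$. Define $\psi_j\in\mathbb R^\Lambda$ by the periodic convolution $F_{\psi_j}=\mathcal K*\tilde 1_{J_j}$. Since $J_j$ has length at most $(L+2R)/n$ and has four copies in a period,
\begin{equation}\label{eq:psi}
|\psi_j|_\infty\le\ell/n .
\end{equation}

Call $a\in\mathbb R^r_+$ \emph{moderate} if $a_i\le(1+|i-j|)a_j$ for all $i,j$. A coordinatewise maximum of moderate vectors is moderate. Any $a\in\mathbb R^r_+$ has the moderate majorant $a^\sharp_j=\max_ia_i/(1+|i-j|)$, and $|a^\sharp|\le2|a|$ because $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<4$. If $\bar\omega\in\Delta_i$ and $\theta\in\Delta_j$, counting the cells in between gives $|i-j|\le1+n|\omega-\theta|$. Thus a moderate vector satisfies
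\begin{equation}\label{eq:mod}
a_i\le(2+n|\omega-\theta|)\,a_j .
\end{equation}

\emph{2) The iteration.} We maintain signed heights $z\in\mathbb R^r$, initially zero. Stage $p=0,1,\dots$ receives a moderate vector $a^p$ of required heights, starting with $a^0=8C_0b^\sharp$.

At stage $p$, put $\beta_j=2a_j^p$ if $|z_j|<a_j^p$, and $\beta_j=0$ otherwise. Draw independent uniform signs $\chi_j$, and let
\[
y^p=\sum_j\chi_j\beta_j\psi_j,\quad s_p=\frac{2\ell|a^p|}n,\quad\lambda_p=2^p\lambda .
\]
Clip each coordinate of $y^p$ to $[-\lambda_ps_p,\lambda_ps_p]$. Call the result $v^p$, and put $e^p=y^p-v^p$.

By \eqref{eq:psi}, each coordinate $y_k^p$ is a sum of independent signs with variance at most $s_p^2$, so its fourth moment is at most $3s_p^4$. Since $(e^p_k)^2\le(y^p_k)^4/(\lambda_ps_p)^2$, we get $E|e^p|^2\le3ns_p^2/\lambda_p^2$. By Markov's inequality,
\[
|e^p|\le2\sqrt n\,s_p/\lambda_p
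\]
with probability at least $1/4$. Redraw the signs until this holds, and then replace each $z_j$ by $z_j+\chi_j\beta_j$.

The clipping error on cell $j$ is at most $\xi^p_j=[F_{e^p}]_{\Delta_j}$. By Lemma \ref{lem:sieve},
\[
|\xi^p|\le\sqrt{6\pi n}\,|e^p|\le20\,\ell|a^p|/\lambda_p .
\]
Set $a^{p+1}=2^{p+4}(\xi^p)^\sharp$. Then
\begin{equation}\label{eq:contract}
|a^{p+1}|\le640\,\ell|a^p|/\lambda=|a^p|/4 .
\end{equation}
Stop after the first stage $p_*$ with $|a^{p_*+1}|\le\sqrt n$. Since $|a^0|\le n$, there are $O(1+\log n)$ stages.

\emph{3) The final heights.} Let $\alpha_j=\max_{p\le p_*}a_j^p$. The vector $\alpha$ is moderate, and
\begin{equation}\label{eq:z}
\alpha_j\le|z_j|\le3\alpha_j .
\end{equation}
Indeed, these inequalities hold after each stage with the running maximum in place of $\alpha_j$. If $\beta_j=0$, then $|z_j|\ge a_j^p$ already. If $\beta_j\ne0$, then $a_j^p$ is the new maximum, and either sign puts the new $|z_j|$ between $a_j^p$ and $3a_j^p$.

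The stopping rule gives $a_j^{p_*+1}\le\sqrt n\le\alpha_j$. Hence $\xi_j^p\le2^{-p-4}\alpha_j$ for every $p\le p_*$, and $\sum_p\xi_j^p\le\alpha_j/8$.

\emph{4) Rounding.} Let $v=\sum_pv^p=\sum_jz_j\psi_j-\sum_pe^p$. By \eqref{eq:contract},
\[
|v|_\infty\le\sum_p\lambda_ps_p\le\frac{4\lambda\ell|a^0|}n\le\frac{64C_0\lambda\ell|b|}n\le1 .
\]
Lemma \ref{lem:round} gives a binary sum $F$ with $|F-F_v|\le C_0\sqrt n$, which is at most $\alpha_j/8$ for every $j$. Writing $f=\sum_jz_j1_{J_j}$, we obtain
\begin{equation}\label{eq:close}
|F-\mathcal K*\tilde f|\le\alpha_j/4\quad\text{on }\Delta_j .
\end{equation}

\emph{5) The two bounds.} For $\theta\in\Delta_j$, \eqref{eq:mod} and \eqref{eq:z} give
\begin{equation}\label{eq:growth}
|\tilde f(\theta-t)|\le3\alpha_j(2+n|t|).
\end{equation}
If $\theta\in I_j$ and $n|t|<R$, then $\tilde f(\theta-t)=z_j$. For the sine type this uses $R/n\le\theta\le\pi/2$, which gives $0<\theta-t<\pi$. Therefore, for $\theta\in I_j$,
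\begin{align*}
|\mathcal K*\tilde f(\theta)-z_j|&\le3\alpha_j\int_{R/n\le|t|\le\pi}(3+n|t|)\mathcal K(t)\,dt\\
&\le12\alpha_jC_J/R=\alpha_j/4 .
\end{align*}
With \eqref{eq:z} and \eqref{eq:close}, this gives $|F|\ge\mu_j$ on $I_j$, where $\mu_j=\alpha_j/2\ge b_j$.

On any cell $\Delta_i$, \eqref{eq:close}, \eqref{eq:growth} and the Cauchy--Schwarz inequality give $|F|\le(7+3\sqrt{C_J})\alpha_i$. Applying this at $\bar\omega$ and using \eqref{eq:mod} proves the second bound in \eqref{eq:steer}. All quantities are given by explicit formulas, and each stage needs at most four draws on average. This proves the claim on running time.

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Parameters.} Choose the following absolute constants in order, with $K$, $d_0$ and $P$ positive integers:
\begin{gather*}
\kappa_1=\kappa(1),\qquad K\ge\max\{2R+1,\,4/\kappa_1^2\},\\
2A(4K)^{d_0}/d_0!\le1/3,\qquad\kappa_2=\kappa(4\pi Rd_0),\\
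P\ge\max\{2K,\,8d_0(C_0+1)^2/\kappa_2^2\},\\
\varepsilon=\min\Big\{\frac{\kappa_1}{48RP},\frac{\kappa_2}{12\sqrt{2d_0}}\Big\},\qquad
\eta=\frac1{3d_0P^{d_0-1}} .
\end{gather*}
The essential point is that $d_0$ does not depend on $P$.

First let $T\ge T_0$, where $T_0$ is a sufficiently large absolute constant. Put
\[
\nu=\Big\lfloor\frac{T-1}2\Big\rfloor,\quad r=\Big\lfloor\frac\nu{2RP}\Big\rfloor,\quad n=Kr,\quad h=\frac\pi{2rP}.
\]
Then $T\le3\nu$, and
\begin{equation}\label{eq:scales}
\frac T{12RP}\le n\le\nu,\qquad\frac{2R}\nu\le h\le\frac{2\pi R}\nu,\qquad h\le\frac1n .
\end{equation}
Divide $[0,\pi/2]$ into $r$ equal closed cells $\Delta_j$, and each cell into $P$ closed bins of length $h$. A cell has length $\pi K/(2n)$.

Let $W_j$ be the largest $w_k$ for which the image of $\Omega_k$ under $\omega\mapsto\bar\omega$ meets $\Delta_j$. Each image is an interval shorter than a cell, so it meets at most two cells. Hence $|W|\le\sqrt2\,T\le2T$.

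\emph{Step 1.} Let $I_j$ be the first bin of $\Delta_j$, and let $b_j=\sqrt n+\varepsilon W_j$. These intervals have length at most $1/n$ and mutual distance at least $(K-1)/n\ge2R/n$. Also
\[
|b|\le n/\sqrt K+2\varepsilon T\le\kappa_1n .
\]
Lemma \ref{lem:steer} gives a binary cosine sum $F$ with degree bound $n$ and numbers $\mu_j\ge b_j$ satisfying \eqref{eq:steer}.

\emph{Step 2.} Sample each bin at equally spaced points, including its ends, with spacing at most $n^{-2}$. Mark a bin of $\Delta_j$ if $|F|<\eta\mu_j$ at one of its sample points. The first bin of a cell is never marked. Since $|F'|\le n^2$,
\begin{equation}\label{eq:good}
|F|\ge\eta(\sqrt n+\varepsilon W_j)-1
\end{equation}
on every unmarked bin of $\Delta_j$.

We claim that each cell has fewer than $2d_0$ marked bins. Let $\theta$ be the left end of $\Delta_j$, and define
\[
f(\omega)=F(\omega)\,\frac{\sin n(\omega-\theta)}{n(\omega-\theta)} .
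\]
This function is entire of exponential type at most $2n$. On $\mathbb R$ it is real and $|f|\le|F|$. By \eqref{eq:steer}, $|f(\theta)|\ge\mu_j$ and $|f|\le2A\mu_j$ on $\mathbb R$. Bernstein's inequality gives $|f^{(d_0)}|\le2A\mu_j(2n)^{d_0}$.

Suppose that $\Delta_j$ has at least $2d_0$ marked bins. Taking every second one gives $d_0$ points of $\Delta_j$, at mutual distance at least $h$, where $|f|<\eta\mu_j$. Interpolate $f$ at these points. Each Lagrange basis polynomial has modulus at most $P^{d_0-1}$ at $\theta$, and the cell has length at most $2K/n$. The remainder formula gives
\[
|f(\theta)|\le d_0P^{d_0-1}\eta\mu_j+\frac{2A(4K)^{d_0}}{d_0!}\mu_j\le\frac23\mu_j .
\]
This contradiction proves the claim.

\emph{Step 3.} Consider the maximal runs of consecutive marked bins. Each run lies within one cell and has length less than $2d_0h\le4\pi Rd_0/\nu$. The runs are at distance at least $h\ge2R/\nu$ from each other and from $0$. Give each run in $\Delta_j$ the target $(C_0+1)\sqrt\nu+\varepsilon W_j$. There are fewer than $2d_0$ runs in a cell, and $r\le\nu/P$. The vector of targets therefore has norm at most
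\begin{align*}
&\sqrt{2d_0}\,\big((C_0+1)\sqrt{\nu r}+2\varepsilon T\big)\\
&\qquad\le\sqrt{2d_0}\,\Big(\frac{C_0+1}{\sqrt P}+6\varepsilon\Big)\nu\le\kappa_2\nu .
\end{align*}
Lemma \ref{lem:steer} gives a binary sine sum $S$ with degree bound $\nu$ whose modulus is at least the target on every run. If there are no runs, take any binary sine sum with this degree bound.

\emph{Step 4.} Lemma \ref{lem:round} with $v=0$ gives $S_0=\sum\pm\sin k\omega$, summed over the even $k\in(n,\nu]$, with $|S_0|\le C_0\sqrt\nu$ everywhere. Each $k\in\{0,\dots,\nu\}$ now has exactly one sign $\sigma_k$, coming from $F$, $S$ or $S_0$.

Set $u(\nu+k)=\sigma_k$. For $k\ge1$, set $u(\nu-k)=\sigma_k$ if $k$ belongs to $F$, and $u(\nu-k)=-\sigma_k$ otherwise. If $T$ is even, set the remaining sample $u(T-1)$ to $1$. Then
\[
\big|e^{-\ii\nu\omega}\hat u-2F-2\ii(S+S_0)\big|\le2 ,
\]
and so $|\hat u|\ge2\max\{|F|,|S+S_0|\}-2$.

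Let $\omega\in\Omega_k$, and choose a bin containing $\bar\omega$, in cell $\Delta_j$ say. Then $W_j\ge w_k$. Recall that $|F|$ and $|S|$ take the same values at $\omega$ and $\bar\omega$. If the bin is unmarked, \eqref{eq:good} applies. If it is marked, then $|S(\omega)+S_0(\omega)|\ge\sqrt\nu+\varepsilon W_j$. In both cases
\[
|\hat u(\omega)|\ge2\eta(\sqrt n+\varepsilon w_k)-4\ge\eta(\sqrt n+\varepsilon w_k),
\]
once $T_0$ is large enough that $\eta\sqrt n\ge4$. By \eqref{eq:scales}, this proves the theorem for $T\ge T_0$. All four steps take randomized polynomial time.

\emph{Short signals.} For $3\le T<T_0$, follow \cite{BBMST} and use the coefficients of $p(z)=1-z-\dots-z^{T-1}$. Since $(1-z)p(z)=1-2z+z^T$, a zero of $p$ on the unit circle must have $|1+z^T|=2$. This forces $z^T=1$ and then $z=1$, but $p(1)=2-T\ne0$. There are finitely many such $T$, and $w_k\le T_0$, so it suffices to decrease $c$.

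\subsection{Proof of Theorem \ref{thm:full}}

Write $U=\sum_ix_ix_i^\top$, so that $\Phi=\sum_i|\hat x_i|^2$ and $\sum_i|x_i|^2\le T$. Put $w_k^2=\frac1{19}\sum_i[\hat x_i]^2_{\Omega_k}$, with $n=T$ in Lemma \ref{lem:sieve}. Then $\Phi\le19w_k^2$ on $\Omega_k$, and $\sum_kw_k^2\le6\pi T^2/19\le T^2$. Theorem \ref{thm:main} gives \eqref{eq:dom}. Integrating against $|\hat g_m|^2$ gives the remaining statements.

\subsection{Proof of Corollary \ref{cor:sim}}

Apply Theorem \ref{thm:full} to $X=x$, and multiply the resulting input by $c_1^{-1/2}$. Then $|\hat u|^2\ge|\hat x|^2+T$. The smooth function $\hat x/\hat u$ is the transform of a real, summable, two-sided sequence $\phi$, and $|\hat\phi|\le1$.

Apply $\mathcal H^{-1}$ to the record, obtaining $g*u+s$ for $t\ge0$, where $g$ is the impulse response of $\mathcal H^{-1}\mathcal G$. Extend it to $t<0$ by fresh independent noise of the same variance, noting that $g*u$ vanishes there. Convolution with $\phi$ gives $g*x+\phi*s$. Add an independent stationary Gaussian sequence whose spectral density is $1-|\hat\phi|^2$ times that of $s$. The total noise then has the law of $s$. Finally, restrict to $t\ge0$ and apply $\mathcal H$. None of these operations depends on $\mathcal G$.

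\subsection{Proof of Theorem \ref{thm:trunc}}

We have $\tau\ge3$ and $T\le4\tau$. Repeat the proof of Theorem \ref{thm:full} with $\tau$ bands of length $\pi/\tau$, and with $324$ in place of $19$. Since $6\pi T^2/324\le\tau^2$, Theorem \ref{thm:main} applies at length $\tau$. Thus every relaxed design $X$ yields $\sigma\in\{\pm1\}^\tau$ with
\begin{equation}\label{eq:short}
|g*\sigma|^2\ge(c/18)^2E|g*X|^2\quad\text{for all }g\in\ell^2 .
\end{equation}
The inputs below do not depend on $m$, so we drop this index.

(i) Let $u$ be $\sigma$ delayed by $\tau$ samples and padded with zeros. Put $a=(E|g^\circ*X|^2)^{1/2}$ and $z=|\zeta^\circ|_{B^\circ}$. The definition of $|\cdot|_B$ as a minimum shows that $|y|_B\le|y|$, and that the norms $|\cdot|_B$ and $|\cdot|_{B^\circ}$ agree within a factor $1+\rho$. On the window, convolution with $g-g^\circ$ has norm at most $\sum_{\tau\le t<T}|g(t)|$. Minkowski's inequality therefore gives
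\[
\sqrt{D^\rel}\le a+(1+\rho)z+\delta\le(1+\rho)(a+z)+\delta .
\]
The signal $g^\circ*u$ is supported in $[\tau,3\tau-2]$. This lies in the window and is disjoint from the supports of $\zeta^\circ$ and of the columns of $B^\circ$. Hence, by \eqref{eq:short},
\[
|g^\circ*u+\zeta^\circ|_{B^\circ}^2=|g^\circ*\sigma|^2+z^2\ge(c/26)^2(a+z)^2 .
\]
It follows that
\[
\sqrt{D(u)}\ge\frac{c\,(a+z)}{26(1+\rho)}-\delta\ge\frac{c\,(\sqrt{D^\rel}-\delta)}{26(1+\rho)^2}-\delta ,
\]
which proves (i).

(ii) Let $q=\lfloor\tau/d\rfloor$, so that $q\ge T/(8d)$, and let $\varrho=2^{-(d+1)/q}$. For a signal $x$, write $x_\varrho(t)=\varrho^tx(t)$. This operation satisfies $(g*x)_\varrho=g_\varrho*x_\varrho$, and $g_\varrho\in\ell^2$. Take $\sigma$ from \eqref{eq:short} for the relaxed design $X_\varrho$. Set $u(t)=\varrho^{\tau-t}\sigma(t)$ for $t<\tau$, and $u(t)=0$ afterwards. Then $|u|_\infty\le1$, and $y=g*u$ satisfies
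\begin{equation}\label{eq:disc}
|y_\varrho|^2=\varrho^{2\tau}|g_\varrho*\sigma|^2\ge(c/18)^2\varrho^{2\tau+2T}D^\rel .
\end{equation}

For $t\ge\tau$, $y$ is a free response. Pad the realization to order $d$ with poles at zero, and apply the Cayley--Hamilton theorem to the $q$th power of its state matrix. This expresses $y(t+dq)$ as a fixed linear combination of $y(t),y(t+q),\dots,y(t+(d-1)q)$. The absolute values of the coefficients sum to at most $2^d$, because the poles lie in the closed unit disc.

Let $Y_k$ be the norm of $y$ on $[\tau+kq,\tau+(k+1)q)$. The blocks with $k<d$ lie in the window, so induction gives $Y_k\le2^{dk}\sqrt{D(u)}$ for all $k\ge0$. Therefore
\[
|y_\varrho|^2\le D(u)\Big(1+\sum_{k\ge0}4^{-k}\Big)\le3D(u).
\]
Combine this with \eqref{eq:disc}, using $\varrho^{2\tau+2T}\ge\varrho^{3T}\ge2^{-24d(d+1)}$ and $3\cdot18^2<10^3$.

\subsection{Proof of Proposition \ref{prop:gap}}

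For each $u\in[-1,1]^T$ there is a lower triangular Toeplitz matrix $\Gamma$ of Frobenius norm $1$ with $|\Gamma u|^2\le1/T$. If $u(0)=0$, take the delay by $T-1$ samples. Otherwise, take the inverse of the lower triangular Toeplitz matrix of $u$. It maps $u$ to a unit vector and its diagonal entries are $1/u(0)$, so its Frobenius norm is at least $\sqrt T$. Normalizing it gives $\Gamma$.

By compactness, finitely many such matrices $\Gamma^{(1)},\dots,\Gamma^{(p)}$ satisfy $\min_k|\Gamma^{(k)}u|^2<2/T$ on the whole cube. Take the $2p$ finite impulse response models with matrices $3kI$ and $3kI+\Gamma^{(k)}$, $k=1,\dots,p$. The pairs with a common $k$ give $V(u)<2/T$. At $U=I$, each relaxed separation is a squared Frobenius distance. This distance is $1$ for a common $k$, and at least $3\sqrt T-2\ge1$ otherwise. Hence $V^\rel\ge1$.

\begin{thebibliography}{99}
\bibitem{JH} H. Jansson and H. Hjalmarsson, ``Input design via LMIs admitting frequency-wise model specifications in confidence regions,'' \emph{IEEE Trans. Automat. Control}, vol. 50, 2005.
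\bibitem{Boyd} S. Boyd, ``Multitone signals with low crest factor,'' \emph{IEEE Trans. Circuits Syst.}, vol. 33, 1986.
\bibitem{MRG} C. M\"uller, C. R. Rojas, and G. C. Goodwin, ``Generation of amplitude constrained signals with a prescribed spectrum,'' \emph{Automatica}, vol. 48, 2012.
\bibitem{Nes} Y. Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol. 9, 1998.
\bibitem{Man} I. R. Manchester, ``Input design for system identification via convex relaxation,'' arXiv:1009.5614, 2010.
\bibitem{CM} S. Cheong and I. R. Manchester, ``Input design for model discrimination and fault detection via convex relaxation,'' arXiv:1310.7262, 2013.
\bibitem{Luo} Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, ``Approximation bounds for quadratic optimization with homogeneous quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 18, 2007.
\bibitem{Noom} J. Noom, O. Soloviev, C. Smith, and M. Verhaegen, ``Online input design for discrimination of linear models using concave minimization,'' arXiv:2401.05782, 2024.
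\bibitem{CJI} N. Chatzikiriakos, K. Jamieson, and A. Iannelli, ``High effort, low gain: Fundamental limits of active learning for linear dynamical systems,'' arXiv:2509.11907, 2025.
\bibitem{BBMST} P. Balister, B. Bollob\'as, R. Morris, J. Sahasrabudhe, and M. Tiba, ``Flat Littlewood polynomials exist,'' \emph{Ann. of Math.}, vol. 192, 2020.
\bibitem{OAI} OpenAI, ``Ultraflat real Littlewood polynomials,'' preprint, github.com/openai/math, October 2026.
\bibitem{LKK} K. de Leeuw, J.-P. Kahane, and Y. Katznelson, ``Sur les coefficients de Fourier des fonctions continues,'' \emph{C. R. Acad. Sci. Paris}, vol. 285, 1977.
\bibitem{Naz} F. L. Nazarov, ``The Bang solution of the coefficient problem,'' \emph{St. Petersburg Math. J.}, vol. 9, 1998.
\bibitem{Du} C. Du, ``Sequences for flat-top beams,'' arXiv:2611.32418, 2026.
\bibitem{Bla} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol. 24, 1953.
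\bibitem{Kon} S. V. Konyagin, ``On the minimum modulus of random trigonometric polynomials with coefficients $\pm1$,'' \emph{Mat. Zametki}, vol. 56, 1994.
\bibitem{Boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\bibitem{Gal} P. X. Gallagher, ``The large sieve,'' \emph{Mathematika}, vol. 14, 1967.
\bibitem{Spe} J. Spencer, ``Six standard deviations suffice,'' \emph{Trans. Amer. Math. Soc.}, vol. 289, 1985.
\bibitem{LM} S. Lovett and R. Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol. 44, 2015. Theorem numbering follows arXiv:1203.5747v2.
\end{thebibliography}

\end{document}
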